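# A short proof of the moderate deviation theorem for the quantile correlation statistic

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper concerns the null distribution of the quantile correlation statistic, which is used to select variables in high dimensional data. The main theorem of Tang, Xie, Lin and Tang states that its tail probabilities are asymptotically chi-square, in the ratio sense, up to thresholds of order $\log n$. We give a short elementary proof. Under independence, the sample quantile table is exactly a rounding of a random matrix whose density is a product of Poisson weights on a linear space. Stirling's formula and a one-dimensional Chernoff bound then give the theorem. No Bahadur representation, Edgeworth expansion or covariance calculation is needed. The same argument provides an explicit error bound and allows the number of cells to grow polynomially with the sample size.

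**Keywords:** Quantile correlation; Moderate deviation; Contingency table; Chi-square approximation.

## 1 Introduction

When many predictors are tested against one response, each test is carried out at a very small level. Convergence in distribution is then too weak to justify the critical values, and one needs a tail approximation with small relative error. Tang *et al.* (2021) select variables by cutting a predictor and the response at their sample quantiles and computing a Pearson-type statistic, the quantile correlation (QC) statistic, from the resulting table. Their Theorem 1 is a chi-square moderate deviation theorem for this statistic, and it is the basis of their false discovery rate procedure. All references to their numbered statements are to the manuscript version of that paper.

The proofs known to us follow the plan of Xie and Li (2018), who treated a more general statistic adjusted for covariates. The statistic is split into a quadratic form in independent vectors, defined through the population quantiles, and a remainder due to estimating those quantiles. The quadratic form is handled by a multivariate Edgeworth expansion, whose conclusion Tang *et al.* (2021) import as their Lemma 3. For the remainder they use a Bahadur representation, a four-term decomposition, and exponential and moment bounds. General moderate deviation theorems for quadratic forms, such as that of Fang *et al.* (2021), address only the first of these two tasks.

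An older approach works directly with the probabilities of the counts. The view of a table as Poisson counts under linear constraints goes back to Fisher (1922). The exact law of a table with fixed margins is classical (Freeman and Halton, 1951), and Blomqvist (1950) used it for the $2\times2$ table cut at the sample medians. Richter (1964) derived large deviation results for Pearson's statistic from local limit theorems. Carter (2002) and Ouimet (2021) compared multinomial and normal laws by spreading each atom uniformly over a cube. Closest in technique to the present paper, Bax and Ouimet (2023) combined this device with Stirling's formula to bound the absolute error of the chi-square approximation for multinomial counts.

In this paper, we apply these ideas to the QC statistic. The ingredients are standard, and the contribution is a way of combining them that removes both tasks above. Sample quantiles make the margins of the table deterministic, so population quantiles never appear and there is no remainder. Rounding cumulative sums deals at once with the discreteness of the table and with the non-integer expected margins. The normalizing constant is never computed, because it is determined by the total mass.

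Section 2 defines the statistic and describes the method. Section 3 states the results, and Section 4 comments on their scope. The complete proof is in the Appendix.

## 2 Methodologies

### 2.1 The quantile correlation statistic

Let $Y$ be the response and $X_1,\dots,X_p$ the predictors, and suppose that $n\ge3$ independent copies are observed. Write $\mathbb H_0$ for the set of $k$ such that $X_k$ and $Y$ are independent. For integers $D_1,D_2\ge2$, take grids
$$0=\gamma_0<\dots<\gamma_{D_1}=1,\qquad 0=\rho_0<\dots<\rho_{D_2}=1,$$
which may depend on $n$. Put $u_s=\gamma_s-\gamma_{s-1}$, $v_t=\rho_t-\rho_{t-1}$, and
$$E_{st}=nu_sv_t,\qquad m=\min_{s,t}E_{st},\qquad K=D_1D_2,\qquad d=(D_1-1)(D_2-1).$$
We suppose $m\ge1$, so that the following sample quantiles are defined. For $1\le s<D_1$, let
$$\hat Q_{k,s}=(1-\gamma_s)X_{k,(j)}+\gamma_sX_{k,(j+1)},\qquad j=\lfloor n\gamma_s\rfloor,$$
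where $X_{k,(j)}$ is the $j$-th order statistic of $X_k$. Set $\hat Q_{k,0}=-\infty$ and $\hat Q_{k,D_1}=\infty$. Define $\hat Q^*_t$ from $Y$ and $\rho_t$ in the same way. The table $T_k=(T_{k,st})$ and the QC statistic are
$$T_{k,st}=\sum_{i=1}^nI\{\hat Q_{k,s-1}<X_{k,i}\le\hat Q_{k,s},\ \hat Q^*_{t-1}<Y_i\le\hat Q^*_t\},\qquad \tau_k=\sum_{s,t}\frac{(T_{k,st}-E_{st})^2}{E_{st}}.\tag{2.1}$$
Let $S_d$ be the survival function of the chi-square distribution with $d$ degrees of freedom.

### 2.2 The null table as a rounded matrix

Let $V$ be the space of real $D_1\times D_2$ matrices $z$ such that every row sum and every column sum of $(\sqrt{E_{st}}\,z_{st})$ is zero. Give $V$ the Euclidean norm $\|z\|^2=\sum_{s,t}z_{st}^2$ and the corresponding Lebesgue measure.

We shall represent $T_k$ as a rounding of $(E_{st}+\sqrt{E_{st}}\,Z_{st})$ for a random element $Z$ of $V$. The density of $Z$ has one Poisson factor for each cell, and by Stirling's formula this factor is nearly proportional to $\exp(-z_{st}^2/2)$. Thus $Z$ is nearly standard normal on the $d$-dimensional space $V$, and $\tau_k$ is nearly $\|Z\|^2$.

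## 3 Theoretical properties

We use two conditions.

(A1) The distribution functions of $Y$ and of $X_k$, $k\in\mathbb H_0$, are continuous.

(A2) $K^2(\log n)^3/m\to0$ as $n\to\infty$.

Condition (A1) excludes ties and is discussed in Remark 1. Condition (A2) follows from Conditions (C2) and (C3) of Tang *et al.* (2021). Those conditions require $D=\max(D_1,D_2)=O(\log n)$ and widths $u_s,v_t$ bounded away from zero, so that $K=O(\log^2n)$ and $m$ is of order $n$. We need no bound on a density, on $p$, or on the number of active predictors.

**THEOREM 1.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose Condition (A1) holds, $k\in\mathbb H_0$, $x\ge0$, and*
$$\varepsilon:=\frac{K(x+\log n)^{3/2}}{\sqrt m}\le c_0 .$$
*Then*
$$\left|\frac{\Pr(\tau_k\ge x)}{S_d(x)}-1\right|\le C_0\,\varepsilon .$$

The main theorem of Tang *et al.* (2021) follows, with the ratio controlled uniformly from both sides.

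**COROLLARY 1.** *Suppose Conditions (A1) and (A2) hold. Fix $\beta,C_1>0$, and let $n^{-1/2}<\Delta_n\le(\beta\log n/n)^{1/2}$. Then, as $n\to\infty$,*
$$\sup_{0\le x\le C_1n\Delta_n^2}\ \sup_{k\in\mathbb H_0}\left|\frac{\Pr(\tau_k\ge x)}{S_d(x)}-1\right|\to0 .$$

*Remark 1.* Tang *et al.* (2021) assume that $Y$ is continuous. Continuity of $X_k$ is not among their numbered conditions, but their proof uses it near the grid quantiles when it applies the Bahadur representation to $X_k$. Some such assumption is necessary. Let $X_k$ be Bernoulli$(1/2)$, with $D_1=2$ and $\gamma_1=1/2$. With probability tending to $1/2$ we have $\hat Q_{k,1}=1$. The second row is then empty and $\tau_k\ge n/2$, so the chi-square approximation fails.

Atoms away from the grid quantiles do no harm. Write $X_k=F_k^{-1}(U)$, with $U$ uniform and independent of $Y$. Suppose that, for a fixed $\theta>0$, each $F_k^{-1}$ is strictly increasing on $(\gamma_s-\theta,\gamma_s+\theta)\cap(0,1)$ for $1\le s<D_1$. The tables of $(X_k,Y)$ and $(U,Y)$ coincide unless, for some $s$ and $j=\lfloor n\gamma_s\rfloor$, one of $U_{(j)},U_{(j+1)}$ leaves this interval. By Hoeffding's inequality for the binomial law, this has probability at most $2D_1e^{-n\theta^2/2}$ once $n\theta\ge2$. Since $S_d(x)\ge e^{-1-x}$ by Lemma 2 below, Corollary 1 holds for these predictors too.

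*Remark 2.* A fixed lower bound on the widths forces $D$ to be bounded. Theorem 1 also covers growing grids. If all widths are at least a constant multiple of $1/D$, then
$$\varepsilon=O\{D^3(x+\log n)^{3/2}n^{-1/2}\}.$$
The ratio therefore tends to one whenever $D=o\{n^{1/6}(\log n)^{-1/2}\}$ and $x=o(n^{1/3}D^{-2})$. This includes $D$ and $x$ both of order $\log n$.

## 4 Concluding remarks

The chi-square moderate deviation theorem for the QC statistic follows from the exact null law of the table and one-dimensional estimates. The argument depends on the relative ranks of $X_k$ and $Y$ forming a uniform random permutation. This generally fails after adjustment for other variables. We therefore make no claim about the covariate-adjusted statistic of Xie and Li (2018) or the stepwise statistic of Tang *et al.* (2021). Their results on power, screening and false discovery rates require separate arguments.

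## Appendix

Besides Stirling's formula, the proof quotes one result, Chernoff's bound for the hypergeometric law (Hoeffding, 1963; in this form, Janson *et al.*, 2000, Corollary 2.3 and Theorem 2.10). If $H$ is hypergeometric with mean $\mu$, then
$$\Pr(|H-\mu|\ge y)\le2\exp\{-y^2/(3\mu)\},\qquad 0<y\le\mu.\tag{A.1}$$

**LEMMA 1.** *Suppose Condition (A1) holds and $k\in\mathbb H_0$.*

(i) *Each $T_{k,st}$ is hypergeometric, with mean within $2$ of $E_{st}$.*

(ii) *The space $V$ has dimension $d$. There is a map $N$ from $V$ to the integer matrices, with*
$$\big|N_{st}(z)-E_{st}-\sqrt{E_{st}}\,z_{st}\big|\le2\quad\text{for all }z,s,t,\tag{A.2}$$
*such that $T_k$ has the law of $N(Z)$, where $Z$ has density*
$$f(z)\propto\prod_{s,t}\frac{E_{st}^{N_{st}(z)}}{N_{st}(z)!},\qquad z\in V.\tag{A.3}$$
*Here $1/j!=0$ for negative integers $j$.*

*Proof.* Almost surely there are no ties, so $T_k$ has the deterministic row and column sums
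$$a_s=\lfloor n\gamma_s\rfloor-\lfloor n\gamma_{s-1}\rfloor,\qquad b_t=\lfloor n\rho_t\rfloor-\lfloor n\rho_{t-1}\rfloor .$$
Given the values of $X_k$, all allocations of the observations to columns of sizes $b_t$ are equally likely. Hence $T_{k,st}$ is hypergeometric with mean $a_sb_t/n$, and (i) follows from
$$|a_sb_t/n-E_{st}|\le|a_s-nu_s|\,b_t/n+u_s|b_t-nv_t|\le2 .$$

An integer matrix $M$ with these margins arises from $\prod_sa_s!/\prod_{s,t}M_{st}!$ allocations. The product $\prod_{s,t}E_{st}^{M_{st}}=n^n\prod_su_s^{a_s}\prod_tv_t^{b_t}$ is the same for all such $M$. Therefore
$$\Pr(T_k=M)\propto\prod_{s,t}\frac{E_{st}^{M_{st}}}{M_{st}!}.\tag{A.4}$$

A matrix $w$ is determined by its cumulative sums $w^+_{st}=\sum_{s'\le s,\,t'\le t}w_{s't'}$, with empty sums equal to zero, through
$$w_{st}=w^+_{st}-w^+_{s-1,t}-w^+_{s,t-1}+w^+_{s-1,t-1}.\tag{A.5}$$
Take $w_{st}=E_{st}+\sqrt{E_{st}}\,z_{st}$. Then $z\in V$ if and only if $w^+_{s,D_2}=n\gamma_s$ and $w^+_{D_1,t}=n\rho_t$ for all $s,t$. The other $d$ cumulative sums are free, and they form affine coordinates on $V$. Define $N(z)$ by rounding every cumulative sum down:
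$$N(z)^+_{st}=\lfloor w^+_{st}\rfloor .$$
The right side of (A.5) has two terms of each sign, which gives (A.2). The matrix $N(z)$ has margins $a_s,b_t$, and the preimage of each integer matrix with these margins is a unit cube in the $d$ coordinates. All these preimages have the same volume, so under (A.3) the matrix $N(Z)$ has the law (A.4). □

**LEMMA 2.** *Let $\xi$ be standard normal on $V$, and let $G(r)=\Pr(\|\xi\|\ge r)$ for real $r$. For $r\ge0$ and $0\le\delta\le1$,*
$$G(r)\ge e^{-1-r^2},\qquad \left|\log\frac{G(r\pm\delta)}{G(r)}\right|\le\delta(2+r).$$

*Proof.* The density of $\|\xi\|$ is $g(y)=c_dy^{d-1}e^{-y^2/2}$ for $y>0$. The derivative of $-e^{-y^2/2}/(1+y)$ is at most $e^{-y^2/2}$ for $y\geq 0$. Thus, for $r>0$,
$$G(r)\ge c_dr^{d-1}\int_r^\infty e^{-y^2/2}\,dy\ge\frac{g(r)}{1+r}.$$
So $0\le-(\log G)'(r)\le1+r$ for $r>0$, while $G=1$ on $(-\infty,0]$. Both claims follow by integration, using $r+r^2/2\le1+r^2$ for the first. □

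**Proof of Theorem 1.** All implied constants are absolute. By Lemma 1 we may take $T_k=N(Z)$. Put
$$L=4(x+\log n)^{1/2},\qquad B=\{z\in V:\ \max_{s,t}|z_{st}|\le L\}.$$
Then $KL^3/\sqrt m=64\varepsilon$. For $c_0$ small enough, this gives $4\le L\le\sqrt m/4$.

*Step 1: the density on $B$.* Fix $z\in B$ and a cell $(s,t)$. Write $\lambda=E_{st}$ and $j=N_{st}(z)=\lambda(1+h)$. By (A.2), $|\sqrt\lambda\,h-z_{st}|\le2/\sqrt\lambda$, and so $|h|\le2L/\sqrt\lambda\le1/2$. With $\kappa_\lambda=\lambda-\frac12\log(2\pi\lambda)$, Stirling's formula gives
$$\begin{aligned}\log\frac{\lambda^j}{j!}&=\kappa_\lambda-\lambda\{(1+h)\log(1+h)-h\}+O(|h|+\lambda^{-1})\\&=\kappa_\lambda-\lambda h^2/2+O(\lambda|h|^3+|h|+\lambda^{-1})\\&=\kappa_\lambda-z_{st}^2/2+O(L^3/\sqrt m).\end{aligned}$$
Let $\phi$ be the density of $\xi$. Summing over the $K$ cells, we find a number $A>0$, not depending on $z$, such that
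$$f(z)=A\,\phi(z)\,e^{O(\varepsilon)},\qquad z\in B.\tag{A.6}$$

*Step 2: the mass outside $B$.* Again let $\lambda=E_{st}$. Let $\mu$ be the mean of $T_{k,st}$ and $y=L\sqrt\lambda/2$. By Lemma 1(i), $y\le\lambda/8\le\mu\le4\lambda/3$. If $|Z_{st}|>L$, then Lemma 1(i) and (A.2) give $|T_{k,st}-\mu|\ge L\sqrt\lambda-4\ge y$. Hence (A.1) yields
$$\Pr(|Z_{st}|>L)\le2e^{-L^2/16}=2e^{-x}/n .$$
The same bound holds for $\xi_{st}$, which is centered normal with variance at most one. Since $K/n\le\varepsilon$, a union bound gives
$$\Pr(Z\notin B)+\Pr(\xi\notin B)\le4\varepsilon e^{-x}.\tag{A.7}$$

*Step 3: comparison of the tails.* Integrating (A.6) over $B$ and using (A.7) shows that $A=1+O(\varepsilon)$. Integrating it over $B\cap\{\|z\|\ge q\}$ and using (A.7) again gives, for every real $q$,
$$\Pr(\|Z\|\ge q)=\{1+O(\varepsilon)\}\,G(q)+O(\varepsilon e^{-x}).\tag{A.8}$$
Let $r=\sqrt x$ and $\delta=2\sqrt{K/m}$, so that $\delta(2+r)\le6\varepsilon$. By (A.2) and the triangle inequality, $|\sqrt{\tau_k}-\|Z\||\le\delta$. Therefore
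$$\Pr(\|Z\|\ge r+\delta)\le\Pr(\tau_k\ge x)\le\Pr(\|Z\|\ge r-\delta).$$
By Lemma 2, $G(r\pm\delta)=\{1+O(\varepsilon)\}G(r)$ and $e^{-x}\le e\,G(r)$. So (A.8) shows that both outer probabilities equal $\{1+O(\varepsilon)\}G(r)$. Finally, $G(r)=S_d(x)$. □

**Proof of Corollary 1.** In the stated range, $x\le C_1\beta\log n$. Thus $\varepsilon\le(1+C_1\beta)^{3/2}K(\log n)^{3/2}/\sqrt m$. This bound does not depend on $x$ or $k$, and it tends to zero by Condition (A2). Apply Theorem 1. □

## References

[1] Bax, E. and Ouimet, F. (2023). Non-asymptotic approximations for Pearson's chi-square statistic and its application to confidence intervals for strictly convex functions of the probability weights of discrete distributions. arXiv:2309.01882.

[2] Blomqvist, N. (1950). On a measure of dependence between two random variables. *Ann. Math. Statist.* **21**, 593–600.

[3] Carter, A. V. (2002). Deficiency distance between multinomial and multivariate normal experiments. *Ann. Statist.* **30**, 708–730.

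[4] Fang, X., Liu, S.-H. and Shao, Q.-M. (2021). Cramér-type moderate deviation for quadratic forms with a fast rate. arXiv:2111.00679.

[5] Fisher, R. A. (1922). On the interpretation of $\chi^2$ from contingency tables, and the calculation of P. *J. R. Statist. Soc.* **85**, 87–94.

[6] Freeman, G. H. and Halton, J. H. (1951). Note on an exact treatment of contingency, goodness of fit and other problems of significance. *Biometrika* **38**, 141–149.

[7] Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Am. Statist. Assoc.* **58**, 13–30.

[8] Janson, S., Łuczak, T. and Ruciński, A. (2000). *Random Graphs*. Wiley, New York.

[9] Ouimet, F. (2021). A precise local limit theorem for the multinomial distribution and some applications. *J. Statist. Plann. Inference* **215**, 218–233.

[10] Richter, W. (1964). Multi-dimensional limit theorems for large deviations and their application to the $\chi^2$-distribution. *Theory Probab. Appl.* **9**, 28–37.

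[11] Tang, W., Xie, J., Lin, Y. and Tang, N. (2021). Quantile correlation-based variable selection. *J. Bus. Econ. Stat.*, doi:10.1080/07350015.2021.1899932.

[12] Xie, J. and Li, R. (2018). False discovery rate control for high-dimensional networks of quantile associations conditioning on covariates. *J. R. Statist. Soc.* B, doi:10.1111/rssb.12288; arXiv:1609.04778.
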